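# The price of linearity in robust countably infinite linear programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear constraint with $n$ independent, symmetric and bounded uncertain coefficients must hold with probability $1-\varepsilon$, for a fixed $\varepsilon\le0.09$. The conservatism of a safe robust counterpart is the worst-case ratio of the protection it demands to the protection needed.

For linear counterparts that handle one coefficient per period and have $O(n)$ inequalities, it is shown that $\Theta(\log^* n)$ state variables are necessary and sufficient for bounded conservatism. Hence no infinite-horizon counterpart with a bounded number of states and of inequalities per period achieves it.

For counterparts that treat the coefficients exchangeably and have bounded arity, $\Theta(\log\log n)$ constraint families are necessary and sufficient. Every fixed safe counterpart of this kind demands a constant fraction of Soyster's protection. In contrast, one fixed countably infinite linear program, with variables indexed by time intervals, is safe and has bounded conservatism.

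## 1 Introduction

Robust linear programming has long sought three properties at once: a linear counterpart, a small probability of constraint violation, and little unnecessary protection. Soyster's model [13] has the first two. The model of Ben-Tal and Nemirovski [2] has the last two, but it is conic quadratic. Bertsimas and Sim [6] proposed a linear compromise. Its distance from the ellipsoidal model is studied in [5], and guarantees for general uncertainty sets appear in [4].

Ghate [7] extended the Bertsimas–Sim model to countably infinite linear programs (CILPs), in which a row may have infinitely many uncertain coefficients. Linearity survives this extension, but a uniform probability guarantee does not. The bound in [7] depends on the solution or on the number of uncertain coefficients, and for any fixed budget the violation probability can approach $1/2$. This paper asks whether any other linear model does better.

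Without structural restrictions the answer is trivially yes, since the Euclidean norm is a supremum of countably many linear functions. The counterpart in [7], however, has two useful features. It is *exchangeable*: finitely many constraint families treat all coefficients alike. It also has a *staircase* form: only two numbers need to pass from each period to the next. We determine the cost of each feature separately. Throughout, $\varepsilon\le0.09$ is fixed, and formulations are homogeneous linear systems that must be safe for every vector of deviations. Section 2 gives the definitions.

1. **Staircase formulations.** With $d$ state variables and $O(n)$ inequalities, the least conservatism lies between two iterated logarithms of $n$, each with $\Theta(d)$ iterations. Bounded conservatism takes $\Theta(\log^*n)$ state variables (Theorems 4.5 and 5.1). The lower bound permits arbitrary time-varying coefficients. This is our main result.
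2. **Exchangeable formulations.** Every fixed safe formulation demands a constant fraction of Soyster's protection. If the coefficients may depend on $n$ and the arity is fixed, bounded conservatism takes $\Theta(\log\log n)$ constraint families (Theorem 3.3).
3. **Interval formulations.** A fixed CILP with neither feature is safe and has universally bounded conservatism (Theorem 5.3).

The closest earlier result is the polyhedral approximation of the second-order cone by Ben-Tal and Nemirovski [3]. At constant accuracy it has $O(n)$ inequalities, which is optimal, and a depth-first arrangement of it carries $O(\log n)$ state variables. We reduce this to $O(\log^*n)$ and prove a matching lower bound. We know of no earlier unbounded lower bound on the state dimension. Two state variables suffice if each period may contain a three-dimensional second-order cone. Thus, for infinite-horizon models of bounded size per period, conic quadratic constraints cannot in general be linearized to within any constant factor.

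Counting inequalities cannot give this lower bound, and a staircase formulation has no symmetry to exploit. Our proof instead finds a short block of periods that treats inputs of two very different magnitudes in the same way. On that block, one state variable can be eliminated.

Several ingredients are borrowed. We factor slacks as in Yannakakis [15]. Lemma 3.1 is a hyperbolic variant of the folding in [3, 10], applied to the separable cone formulation in [14]. The reduction of symmetric programs to programs of fixed size underlies [8, 11]. The norm behind Theorem 5.3 is a Tsirelson-type norm whose equivalence to $\ell_2$ is due to Bellenot [1]. We verify the constant with the coding argument of Gilbert and Moore [9].

Section 3 treats exchangeable formulations, Section 4 proves the main lower bound, and Section 5 gives the remaining constructions. Section 6 interprets the results for resource allocation.

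## 2 Chance constrained and robust formulations

Write $[n]=\{1,\dots,n\}$ and $\lg x=\max(1,\log_2x)$. The $k$-fold iterates of $\lg$ and of $x\mapsto2^x$ are $\lg^{(k)}$ and $\exp^{(k)}$. The least $k$ with $\lg^{(k)}n=1$ is $\log^*n$. Fix $0<\varepsilon\le0.09$ and put $\Omega=\sqrt{2\ln(1/\varepsilon)}$.

### 2.1 Chance constrained formulation

As in [7], consider a row $\sum_j(a_j+\hat a_j\eta_j)x_j\le b$, where the $\eta_j$ are independent, symmetric and supported in $[-1,1]$. Put $w_j=\hat a_j|x_j|\ge0$ and assume $w\in\ell_1$. Let $V(w)$ be the least $\tau$ such that
$$P\Big(\sum_jw_j\eta_j>\tau\Big)\le\varepsilon$$
for all such distributions. The chance constraint is then $\sum_ja_jx_j+V(w)\le b$. The conic protection function of [2] is
$$\Phi(w)=\inf_{0\le v\le w}\big(\|w-v\|_1+\Omega\|v\|_2\big).$$
We record some standard estimates.

**Lemma 2.1.** We have $\frac12\|w\|_2\le V(w)\le\Phi(w)\le\Omega\|w\|_2$. Also, $\Phi\le C_0V$ for an absolute constant $C_0$.

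*Proof.* Hoeffding's inequality gives $V\le\Phi$, and $v=w$ gives the third inequality. Let $w\ne0$, and let $X=\sum_jw_j\eta_j$ with uniform random signs. Since $EX^4\le3\|w\|_2^4$, the Paley–Zygmund inequality gives $P(X>\|w\|_2/2)\ge3/32>\varepsilon$. This proves the first inequality.

Let $\Phi_t$ denote $\Phi$ with $t$ in place of $\Omega$. Montgomery-Smith [12] proved that
$$P(X>\Phi_t(w)/c)\ge e^{-ct^2}/c\qquad(t>0)$$
for an absolute $c\ge1$. If $\varepsilon<c^{-2}$, the choice $t=\Omega/(2\sqrt c)$ gives $V\ge\Phi/(2c^{3/2})$. Otherwise $\Omega$ is bounded by an absolute constant, and $\Phi\le2\Omega V$. ∎

### 2.2 Linear robust formulations

A *formulation* is a homogeneous linear system in $w$, a scalar $\tau$, and auxiliary variables. Its protection function $\beta(w)$ is the infimum of the feasible $\tau$. It is *safe* if $\beta(w)\ge V(w)$ for all $w\ge0$. Its *conservatism* is
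$$\kappa_n=\sup\{\beta(w)/V(w):\ w\ge0,\ w\neq0,\ w\text{ supported in }[n]\}.$$
Soyster's model has $\beta(w)=\|w\|_1$. The model of [6, 7] is
$$\tau\ge\Gamma\theta+\sum_jp_j,\qquad\theta+p_j\ge w_j,\qquad p_j\ge0,\qquad\theta\ge0.\tag{1}$$

An *exchangeable formulation of arity $r\ge1$* has finitely many variable families, each indexed by tuples of at most $r$ distinct indices. These include $\tau$ and $w_j$. A *constraint family* is one inequality, imposed for all distinct values of at most $r$ free indices. Each of its terms is a real coefficient times a variable, summed over at most $r$ further indices that differ from each other and from the free ones. Letting all indices range over $[n]$ defines the $n$th instance, with protection function $\beta_n$. System (1) has arity one and four constraint families.

A *staircase formulation with $d$ states* has vectors $y_0,y_1,\dots\in\mathbb R^d$, and $\tau$ is a linear function of $y_0$. Period $t$ has finitely many equations and inequalities in $y_{t-1}$, $y_t$, $w_t$ and its own local variables. Only the inequalities are counted.

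The horizon of a staircase formulation may be infinite. In that case solutions may also be required to lie in a convex cone of sequences, provided membership is unaffected by changes in finitely many periods. Boundedness and summability are such conditions. System (1) has a staircase form with two states: $\theta$ and the unspent part of $\tau-\Gamma\theta$.

## 3 Exchangeable formulations

We begin with a building block that is used again in Section 5. Let $\gamma>1$ and let $h\ge0$ be an integer. Given variables $(a,p,\sigma)$, start from $(p^h,\sigma^h)=(p,\sigma)$. For $i=h,\dots,1$, introduce a variable $m^i$, impose
$$0\le m^i,\qquad m^i\le p^i,\qquad m^i\le\sigma^i,\tag{2}$$
and define the linear expressions
$$p^{i-1}=\gamma^{2^{i-1}}m^i,\qquad\sigma^{i-1}=\gamma^{-2^{i-1}}(p^i+\sigma^i-m^i).$$
Finally impose $0\le a$, $a\le p^0$ and $a\le\sigma^0$. These $h+1$ *steps*, of three inequalities each, form a *fold* on $(a,p,\sigma)$.

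**Lemma 3.1.** Let $N<R=\gamma^{2^{h+1}}$. Impose a fold on $(a_j,p_j,\sigma)$ for each $j\in[N]$, together with $\sum_jp_j=\sigma$. Every solution has $\sigma\ge\|a\|_2$. A solution exists whenever $a\ge0$ and $\sigma\ge\gamma(1-N/R)^{-1/2}\|a\|_2$.

*Proof.* By (2),
$$p^i\sigma^i-p^{i-1}\sigma^{i-1}=(p^i-m^i)(\sigma^i-m^i)\ge0.$$
Hence $a_j^2\le p_j\sigma$. Since $\sigma\ge0$, summing proves the first claim.

For the second, assume $\sigma>0$ and choose $m^i=\min(p^i,\sigma^i)$. If $p^i$ and $\sigma^i$ are within a factor $\gamma^{2^{i+1}}$, then $p^{i-1}$ and $\sigma^{i-1}$ are within a factor $\gamma^{2^i}$ and have the same product. So a fold is feasible if $\sigma/R\le p\le\sigma$ and $0\le a\le\sqrt{p\sigma}/\gamma$. The numbers $p_j=\max(\gamma^2a_j^2/\sigma,\sigma/R)$ sum to at most $\sigma$. Increase one of them to obtain equality. ∎

**Lemma 3.2.** Consider an exchangeable formulation of arity $r$ with $q$ constraint families, and put $Q=2^rq$. For fixed $n$, there are at most $2^Q$ rational functions such that each finite value $\beta_n(\mathbf 1_{[k]})$, $r\le k\le n-r$, is the value of one of them at $k$. Their numerators and denominators have degree at most $2Qr$. The same holds for $\beta_n(\mathbf 1_{[n]})$ as a function of $n\ge r$.

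*Proof.* Average a solution over the permutations that preserve $[k]$. Each variable then depends only on its family and on which of its indices lie in $[k]$. The program becomes $\min\{e^\top\xi:A\xi\ge b\}$ with at most $Q$ rows. The entries of $A$ and $b$ are combinations of counts of index tuples, so they are polynomials in $k$ of degree at most $r$.

A finite value is attained by a basic dual solution. If its support is $I$, the rows of $A_I$ are independent, and the value is $b_I^\top(A_IA_I^\top)^{-1}A_Ie$. Cramer's rule bounds the degrees. The case $k=n$ is identical. ∎

**Theorem 3.3. Cost of exchangeability.**

(a) If every instance of a fixed exchangeable formulation is safe, there is a $c>0$ with $\beta_n(w)\ge c\|w\|_1$ for all $n$ and all $w\ge0$. In particular, $\kappa_n\ge c\sqrt n/\Omega$.

(b) Let $n\ge2r$, $Q=2^rq$ and $L=2^Q(8Qr+2)$. Every safe $n$th instance of arity $r$ with $q$ constraint families satisfies
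$$\kappa_n\ge\frac{(n/2r)^{1/(2L)}}{51\,\Omega},$$
even if its coefficients depend on $n$.

(c) For all $n$ and $h$, some safe $n$th instance of arity one with $3h+7$ constraint families has $\kappa_n\le\sqrt2\,C_0(2n)^{2^{-h-1}}$.

Thus, for fixed $r$ and $\varepsilon$, $\Theta(\log\log n)$ families are necessary and sufficient for bounded conservatism.

*Proof.* (a) For large $n$, a rational function is either bounded above or at least a positive multiple of $n$. Safety gives $\beta_n(\mathbf 1_{[n]})\ge\sqrt n/2$. Lemma 3.2 therefore gives $\beta_n(\mathbf 1_{[n]})\ge cn$ for some $c>0$ and all $n$. Averaging over permutations yields
$$\beta_n(w)\ge\frac{\|w\|_1}{n}\,\beta_n(\mathbf 1_{[n]})\ge c\|w\|_1.$$

(b) Assume $\kappa_n<\infty$ and let $R=\lfloor(n/2r)^{1/L}\rfloor$. It suffices to prove $\sqrt R\le50\kappa_n\Omega$, which is clear if $R\le16$. Otherwise consider the points $k=rR^\ell$, $\ell\in[L]$. One function $P_1/P_2$ from Lemma 3.2 gives $f(k)=\beta_n(\mathbf 1_{[k]})$ at $8Qr+2$ of these points. Arrange them in $4Qr+1$ consecutive pairs $k<k'$. The intervals $[k/4,4k']$ are disjoint.

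The exponent of the largest monomial of $P_i$ in absolute value, with ties broken upward, is nondecreasing on $(0,\infty)$. The two exponents change at most $4Qr$ times in total, so both are constant on one of the intervals. At its points $k$ and $k'$, a monomial whose exponent differs by $s$ from the dominant one is smaller by a factor of at least $4^s$. Thus $|P_i|$ lies between $1/3$ and $5/3$ times its dominant monomial.

Consequently $f(k')/f(k)$ is within a factor $25$ of an integer power of $k'/k$. By Lemma 2.1, it is also within a factor $2\kappa_n\Omega$ of $\sqrt{k'/k}$. Hence $\sqrt R\le50\kappa_n\Omega$.

(c) Apply Lemma 3.1 to $a=v$ with $R=2n$, and add $v\le w$ and $\tau\ge\sum_j(w_j-v_j)+\Omega\sigma$. Counting the equation twice gives $3h+7$ families, and $\Phi\le\beta_n\le\sqrt2\gamma\,\Phi$. ∎

## 4 Bound on the conservatism of staircase formulations

Let $\mathbb B_n=\{w\in\mathbb R^n:w\ge0,\ \|w\|_2\le1\}$. Let $\mathbb G_n$ consist of the vectors in $\mathbb B_n$ whose coordinates are positive integer multiples of $1/(2\sqrt n)$. These integers sum to at most $2n$, so $\#\mathbb G_n\le4^n$. For $w\in\mathbb B_n$, define $w^+\in\mathbb G_n$ by
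$$w_t^+=\frac{\lfloor\sqrt n\,w_t\rfloor+1}{2\sqrt n}\ \ge\ \max\Big(\frac{w_t}2,\frac1{2\sqrt n}\Big).\tag{3}$$
A *positive product* is a function $\lambda(u)s(w)$ with $\lambda,s\ge0$.

**Definition 4.1.** An *$(n,d,q,C)$-ledger* is a sequence of bounded real functions $S_0,\dots,S_n$ on $\mathbb B_n\times\mathbb B_n$ with the following properties.

- **L1.** Each has rank at most $d$, that is, $S_t(u,w)=\langle\pi_t(u),y_t(w)\rangle$ with vectors in $\mathbb R^d$.
- **L2.** $S_t-S_{t-1}=u_tw_t+\sum_{i=1}^{q_t}\lambda_{ti}(u)s_{ti}(w)$, where the summands are positive products and $\sum_tq_t\le qn$.
- **L3.** $S_n-S_0\le C$.

For $n\ge1$ there is no ledger with $d=0$, since $S_1-S_0\ge1$ at $u=w=e_1$.

**Lemma 4.2.** Suppose a safe staircase formulation with $d$ states has at most $qn$ inequalities in its first $n$ periods, and $\kappa_n<\infty$. Then there is an $(n,d,q+2,6\kappa_n\Omega)$-ledger.

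*Proof.* For each $g\in\mathbb G_n$, fix a solution with input $2g$ and $\tau\le3\kappa_n\Omega$. Let $\mathcal K$ be the cone generated by the finitely many vectors $y_n$ in these solutions. Consider the first $n$ periods, together with $w\ge0$ and $y_n\in\mathcal K$. Each solution of this finite system extends to the whole horizon by a nonnegative combination of the fixed solutions. Safety therefore implies $2\tau\ge\langle u,w\rangle$ on this system, for every $u\in\mathbb B_n$.

Farkas' lemma now gives an identity of linear forms
$$2\tau-\langle\nu(u),y_n\rangle=\sum_{t=1}^nF_t.$$
Here $\nu(u)$ is nonnegative on $\mathcal K$. The form $F_t$ is $u_tw_t$, plus a nonnegative combination of the slacks of period $t$ (including $w_t\ge0$), plus a combination of its equations.

The input $w_t$ and the local variables of period $t$ occur only in $F_t$, so their coefficients vanish. For $0<t<n$, the coefficients of $y_t$ cancel between $F_t$ and $F_{t+1}$. Thus
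$$F_t=\langle\pi_t(u),y_t\rangle-\langle\pi_{t-1}(u),y_{t-1}\rangle.$$
Let $y_t(w)$ be the state in the solution fixed for $w^+$. Writing $2u_tw_t^+=u_tw_t+u_t(2w_t^+-w_t)$ gives L2. Also $S_0=-2\tau$ and $S_n\le0$, which gives L3 and boundedness. ∎

The solution inside a block of periods can depend on inputs outside that block. The next lemma averages out this dependence at a cost that involves only the dimension.

**Lemma 4.3.** Let $X$ be finite and let $F_1,\dots,F_g:X^g\to\mathbb R^r$, where $r\ge1$. Given a product distribution on $X^g$, let $\bar F_J$ be the mean of $F_J$, and let $f_J(w)$ be its mean when the $J$th argument is set to $w$. The distribution can be chosen so that
$$\psi(f_J(w))\le(r+1)\,\psi(\bar F_J)$$
for every $J$, every $w\in X$, and every linear $\psi$ that is nonnegative on $f_J(X)$.

*Proof.* Given $f:X\to\mathbb R^r$, call a distribution on $X$ *central* if its mean $\bar f$ satisfies
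$$(r+1)\bar f-f(w)\in r\cdot\operatorname{conv}f(X)\qquad\text{for all }w\in X.$$
To find one, choose points of $f(X)$ that span a simplex of maximum volume in their affine hull, whose dimension is $r'\le r$. The barycentric coordinates of every $f(w)$ are then at most one. For the uniform distribution on the vertices, $(r'+1)\bar f-f(w)$ is a nonnegative combination of the vertices with total weight $r'$. Adding $(r-r')\bar f$ shows that this distribution is central.

Map each product distribution to the set of those whose $J$th marginal is central for $f_J$, for every $J$. On the product of simplices, this correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point. Applying $\psi$ to the displayed inclusion finishes the proof. ∎

**Proposition 4.4. Elimination of one state.** There is an absolute constant $m_0$ with the following property. Let $d,q,C\ge1$, let $m\ge\max(m_0,d,q,C)$ be an integer, and let $n\ge\exp^{(4)}(m)$. If an $(n,d,q,C)$-ledger exists, then so does an $(m,d-1,24q,5000d^2C)$-ledger.

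*Proof.* Put
$$H=16(2d+1)^2C,\qquad R=\lceil128mH^2\rceil,\qquad L=4\big\lceil2^{8(18qm)^24^m}\big\rceil.$$
Since $\log\log(8mR^{2L})=O(m^44^m)$, a suitable $m_0$ ensures $n\ge8mR^{2L}$.

The *record* of $w$ is the list of all $w_t$, $y_t(w)$ and $s_{ti}(w)$. The *dual record* of $u$ lists all $u_t$, $\pi_t(u)$ and $\lambda_{ti}(u)$. We identify vectors with their records. Each $S_t$ extends bilinearly to the linear spans of the two kinds of records, and the identity in L2 remains valid there. Nonnegativity of the factors, and L3, remain valid on the convex hulls.

*Step 1: a pivot.* Let $M=\sup_{t,u,w}|S_t(u,w)|$. By L2, $M\ge1/2$. We claim that there are $u^\circ,w^\circ\in\mathbb B_n$ and a set $I$ of at least $n/2$ consecutive indices such that
$$P_t:=S_t(u^\circ,w^\circ)\quad\text{satisfies}\quad|P_t|\ge\frac M{8C}\qquad(t\in I).\tag{4}$$
If $M\ge4C$, take an entry of absolute value at least $M/2$. It varies by at most $C$ as $t$ varies, so (4) holds for all $t$. If $M<4C$, take $u^\circ=w^\circ=e_k$ with $k=\lceil n/2\rceil$. Then $P_t$ is nondecreasing and jumps by at least one at $k$. So either $P_t\le-1/2$ for all $t<k$, or $P_t\ge1/2$ for all $t\ge k$.

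*Step 2: a block that is inexpensive at many scales.* Choose disjoint blocks $J=\{a+1,\dots,a+m\}$ with $a,a+m\in I$. We can arrange that they cover at least $n/4$ periods and that their number is a multiple of $R^{2L}$. Write $\Delta_J=S_{a+m}-S_a$.

For each $\ell\in[L]$, put $\delta_\ell=R^{-\ell}$ and partition the blocks into groups of $\delta_\ell^{-2}$ blocks. Placing a vector of $\delta_\ell\mathbb G_m$ on each block of a group, and zeros elsewhere, produces a vector in $\mathbb B_n$. Apply Lemma 4.3 to each group, with $X=\mathbb G_m$ and $F_J=(y_a,y_{a+m})\in\mathbb R^{2d}$.

Let $\bar z$ be the resulting mean record of the group. Let $z_{J\ell}(w)$ be the mean record when block $J$ receives $\delta_\ell w$. For every $\zeta$ in the convex hull of the dual records, the lemma gives
$$\Delta_J(\zeta,z_{J\ell}(w))\le(2d+1)\,\Delta_J(\zeta,\bar z).$$
Define $\bar\zeta$ and $\zeta_{J\ell}(u)$ in the same way on the dual side.

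By L3, the nonnegative numbers $T_{J\ell}=\Delta_J(u^\circ+\bar\zeta,\,w^\circ+\bar z)$ sum to at most $4C$ over each group. So at most a quarter of the pairs $(J,\ell)$ have $T_{J\ell}>16C\delta_\ell^2$. Also, at most a quarter of the blocks have $\sum_{t\in J}q_t>16qm$. Hence some block $J$ has $\sum_{t\in J}q_t\le16qm$ and has $T_{J\ell}\le16C\delta_\ell^2$ for at least $L/2$ scales.

Fix this block and call these scales *good*. For a good $\ell$ and all $u,w\in\mathbb G_m$,
$$\Delta_J(\zeta,z)\le H\delta_\ell^2\quad\text{whenever }\zeta\in\{u^\circ,\zeta_{J\ell}(u)\},\ z\in\{w^\circ,z_{J\ell}(w)\}.\tag{5}$$

*Step 3: a part common to two scales.* Let $\varphi$ be the linear map on the span of the records that lists $w_t$ and $s_{ti}$ for $t\in J$, followed by $S_a(u^\circ,\cdot)$. It has $N$ coordinates, where $m<N\le18qm$.

All coordinates of $\varphi(z_{J\ell}(w))/\delta_\ell$, except possibly the last, are nonnegative. This vector therefore lies in one of two pointed cones, each the intersection of the range of $\varphi$ with an orthant. These cones do not depend on $\ell$. Each has at most $2^N$ extreme rays, because an extreme ray is determined by its support.

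Write the vector as a sum of at most $N$ vectors on extreme rays of its cone. The *mass* of a summand is the sum of its $w$-coordinates, so the total mass is at most $\sqrt m$. Delete the summands of mass zero. Shrink each other summand so that its mass is rounded down to a multiple of $1/(4N\sqrt m)$. The new sum has three properties.

- It lies in the same cone, and no coordinate has grown in absolute value.
- Each $w$-coordinate has lost at most $1/(4\sqrt m)$, hence at most half its value.
- It belongs to a set, independent of $\ell$, of at most $(2^{N+1}\cdot4Nm+1)^N\le2^{4N^2}$ vectors.

Do this for every $w\in\mathbb G_m$. Do the same on the dual side for every $u\in\mathbb G_m$, with $S_a(\cdot,w^\circ)$ as the last coordinate. There are at most $2^{8N^24^m}<L/2$ possible outcomes, so two good scales have the same outcome. Call their values $\alpha$ and $\delta$, where $\delta\le\alpha/R$. Lift the common vectors to elements $\hat z(w)$ and $\hat\zeta(u)$ of the two spans.

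*Step 4: estimates.* For $a\le t\le a+m$, put
$$A_t(u)=S_t(\hat\zeta(u),w^\circ),\qquad B_t(w)=S_t(u^\circ,\hat z(w)),\qquad D_t(u,w)=S_t(\hat\zeta(u),\hat z(w)).$$
By L2, these are nondecreasing in $t$. Coordinatewise domination at the smaller scale $\delta$, together with (5), bounds their total increments over $J$:
$$D:\ H,\qquad A\text{ and }B:\ H\delta,\qquad P:\ H\delta^2.\tag{6}$$
Domination of the last coordinate at the larger scale $\alpha$ gives $|A_a|,|B_a|\le M/\alpha$. Since $H\delta\le1/2\le M/\alpha$, we get $|A_t|,|B_t|\le2M/\alpha$. By (4),
$$|A_t/P_{t'}|,\ |B_t/P_{t'}|\le16C/\alpha\le H/\alpha\qquad(a\le t,t'\le a+m).\tag{7}$$

Write $\partial$ for the increment from $t-1$ to $t$. Then
$$\partial\Big(\frac{AB}P\Big)=\partial A\cdot\frac{B_t}{P_t}+\frac{A_{t-1}}{P_t}\cdot\Big(\partial B-\frac{B_{t-1}}{P_{t-1}}\,\partial P\Big).$$
The right side has the form $g_1(u)h_1(w)+g_2(u)h_2(w)$. By (6) and (7),
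$$\sup|g_i|\,\sup|h_i|\le\frac{2H^2}R\le\frac1{64m}.$$
After rescaling the factors, we may assume $|g_i|,|h_i|\le c:=1/(8\sqrt m)$.

*Step 5: the new ledger.* For $u,w\in\mathbb B_m$, $0\le k\le m$ and $t=a+k$, define
$$S'_k(u,w)=32\Big(D_t(u^+,w^+)-\frac{A_t(u^+)B_t(w^+)}{P_t}\Big).$$
The bracket is the inner product of $\pi_t(\hat\zeta)$ with $y_t(\hat z)-(B_t/P_t)\,y_t(w^\circ)$. The latter vector is orthogonal to $\pi_t(u^\circ)\ne0$. Thus $S'_k$ has rank at most $d-1$. It takes finitely many values, so it is bounded.

For $k\ge1$, let $\hat u$ and $\hat w$ be the $u_t$- and $w_t$-coordinates of $\hat\zeta(u^+)$ and $\hat z(w^+)$. By (3) and Step 3, $\hat u\ge\max(u_k/4,2c)$ and $\hat w\ge\max(w_k/4,2c)$. Moreover,
$$\frac{S'_k-S'_{k-1}-u_kw_k}{32}=\sum_i\lambda_{ti}(\hat\zeta)s_{ti}(\hat z)+\frac12\Big(\hat u\hat w-\frac{u_kw_k}{16}\Big)+\frac12\big(\hat u\hat w-4c^2\big)+\sum_{i=1}^2(c^2-g_ih_i).$$
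Each of the last four brackets is a sum of two positive products. This follows from the identities
$$fg-f'g'=(f-f')g+f'(g-g'),\qquad 2(c^2-gh)=(c-g)(c+h)+(c+g)(c-h).$$
So L2 holds with at most $16qm+8m\le24qm$ positive products. Finally,
$$S'_m-S'_0\le32(H+2mc^2)=32H+1\le5000d^2C.\qquad∎$$

**Theorem 4.5. Cost of a bounded state.** There is an absolute constant $c_1$ with the following property. Let $d,q\ge1$. If a safe staircase formulation with $d$ states has at most $qn$ inequalities in its first $n$ periods, then
$$\kappa_n\ge\frac{\lg^{(4d)}n}{(c_1d)^{2d}\,q\,\Omega}.\tag{8}$$
For fixed $q$ and $\varepsilon$, bounded conservatism therefore requires $d\ge(\frac14-o(1))\log^*n$. In particular, $\kappa_n\to\infty$ for every safe infinite-horizon staircase formulation with finitely many states and a bounded number of inequalities per period.

*Proof.* Assume $\kappa_n<\infty$, and put
$$m=\big\lceil m_0(5000d^2)^d(q+2)\,6\kappa_n\Omega\big\rceil.$$
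Suppose $n\ge\exp^{(4d)}(m)$. Start from Lemma 4.2 and apply Proposition 4.4 a total of $d$ times, with target lengths $\exp^{(4d-4)}(m),\dots,\exp^{(4)}(m),m$. The other parameters never exceed $m$. The result is a ledger of rank zero, which is impossible.

Hence $\lg^{(4d)}n\le m$, which gives (8). When $q$, $\Omega$ and $\kappa_n$ are bounded, (8) implies $\log^*n\le4d+\log^*d+O(1)$. ∎

## 5 Formulations with bounded conservatism

We first match Theorem 4.5. The periods are organized into a very shallow tree, and the steps of each fold are spread over time.

**Theorem 5.1. Matching construction.** For all $n\ge1$ and $K\ge0$, there is a safe staircase formulation of horizon $n$ with $4K+2$ states, at most six inequalities per period, and
$$\kappa_n\le44\,C_0\sqrt{\lg^{(K)}n}.$$
In particular, $4\log^*n+2$ states give $\kappa_n\le44C_0$.

*Proof.* Let $n_0$ be the least power of two that is at least $16\lg^{(K)}n$, and let $n_k=2^{n_{k-1}}$. Let $K'\le K$ be least with $n_{K'}\ge n$. The single block of level $K'$ is $[n]$. Split each block of level $k\ge1$ into consecutive *children* of level $k-1$, with lengths in $[n_{k-1},2n_{k-1})$. It has at most $n_k$ children.

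Give each block $B$ a variable $\sigma_B$. In period $t$, impose $0\le v_t\le w_t$ and $\sqrt{2n_0}\,v_t\le\sigma_B$, where $B\ni t$ has level zero. Link each block of level $k\ge1$ to its children by Lemma 3.1, with
$$\gamma_k=1+2^{-k},\qquad h_k+1=n_{k-1}/2^k.$$
Set $\tau=\sum_t(w_t-v_t)+\Omega\sigma_{[n]}$. Lemma 3.1 gives $\sigma_{[n]}\ge\|v\|_2$, so the formulation is safe.

Write $s=n_{k-1}$. Then $s\ge16^k$, so
$$s/2^k-k\ge s^{3/4}-\tfrac14\log_2s\ge\log_2(2s).$$
Since $\gamma_k^{2^k}\ge2$, the number $R$ in Lemma 3.1 is at least $2^{2s}\ge2^kn_k$. Every $v$ with $0\le v\le w$ therefore admits a solution with
$$\sigma_{[n]}\le\sqrt{2n_0}\,\|v\|_2\prod_{k\ge1}\frac{1+2^{-k}}{\sqrt{1-2^{-k}}}\le2e\sqrt{2n_0}\,\|v\|_2\le44\sqrt{\lg^{(K)}n}\,\|v\|_2.$$
Lemma 2.1 gives the bound on $\kappa_n$.

It remains to schedule the constraints. A child of level $k-1$ contains at least $h_k+1$ periods with $t\equiv2^{k-1}\pmod{2^k}$. Place the steps of its fold in these periods, in order. Different levels use disjoint periods, so each period has at most six inequalities.

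The state holds $\sigma_B$ for the current block of each level. For each level $k\ge1$, it also holds the running sum of the variables $p$ and the current pair $(p^i,\sigma^i)$. One more coordinate holds the remaining part of $\sum_t(w_t-v_t)$. This makes at most $4K+2$ coordinates, and all updates are equations. ∎

The two theorems also settle a question about extended formulations that involves no probability. The *pathwidth* of a linear system is that of the graph joining any two variables that share a constraint.

**Corollary 5.2.** Fix $D\ge44$ and $q\ge6$. Consider linear systems with at most $qn$ inequalities whose projection onto $\mathbb R^n$ lies between the centered Euclidean balls of radii $1/D$ and $1$. Their least pathwidth is $\Theta(\log^*n)$.

*Proof.* For the upper bound, use the construction above with $K=\log^*n$. Drop $\tau$ and its running sum, replace $0\le v_t\le w_t$ by $-v_t\le x_t\le v_t$, and set $\sigma_{[n]}=1$. Each period involves $O(\log^*n)$ variables.

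For the lower bound, homogenize the system with a variable $\tau/\Omega\ge0$. This gives a safe formulation with $\kappa_n\le2\Omega D$. Refine a path decomposition so that each bag introduces at most one variable. Number the coordinates of $\mathbb R^n$ in order of appearance, and start a new period when each coordinate after the first appears. The variables crossing a boundary, together with $\tau$, form a state of dimension at most the width plus two. Theorem 4.5 applies. ∎

A fixed linear description does exist if variables may be indexed by intervals. With all indices in $\mathbb N$, consider the CILP
$$\begin{aligned}&\tau\ge\sum_j(w_j-v_j)+2\Omega\sigma,\qquad 0\le v_j\le w_j,\\&v_j\le\sigma_{ik}\le\sigma\quad(i\le j<k),\\&\sigma_{ij}+\sigma_{jk}\le\sqrt2\,\sigma_{ik}\quad(i<j<k).\end{aligned}\tag{9}$$

**Theorem 5.3. A dimension-free CILP.** System (9) satisfies $\Phi(w)\le\beta(w)\le2\Phi(w)$ for all nonnegative $w\in\ell_1$. It is therefore safe, and $\kappa_n\le2C_0$ for every $n$.

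*Proof.* The choice $\sigma_{ik}=(\sum_{i\le j<k}v_j^2)^{1/2}$ and $\sigma=\|v\|_2$ proves the upper bound. For the lower bound, we show that every solution has $\sigma\ge\|v\|_2/2$.

Take finitely many positive coordinates $v_j$, with Euclidean norm $s$. Divide $[0,1)$, in order, into intervals of lengths $p_j=v_j^2/s^2$, with midpoints $c_j$. Let $E_j$ be the largest dyadic subinterval that contains $c_j$ and no other midpoint. Then $|E_j|\ge p_j/4$.

Suppose a dyadic interval $E$ contains some $E_j$, and $[i,k)$ contains all $j$ with $c_j\in E$. We claim that
$$\sqrt{|E|}\,\sigma_{ik}\ge\sum_{c_j\in E}\sqrt{|E_j|}\,v_j.$$
This is immediate if $E=E_j$. Otherwise we use induction on the halves of $E$. If only one half contains midpoints, its inequality implies the claim. If both do, split $[i,k)$ at the first index of the right half and use the last line of (9).

Taking $E=[0,1)$ gives $\sigma\ge\sum_jv_j\sqrt{p_j}/2=s/2$. Now let $s$ tend to $\|v\|_2$. ∎

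## 6 Application to dynamic resource allocation

Consider a one-activity version of the model in [7, Section 6], in which an initial stock $b$ is carried forward without replenishment. One unit of activity in period $t$ consumes $a_t+\hat a_t\eta_t$, where $0<\hat a_t\le a_t$ and $\sup_ta_t<\infty$. A summable plan $x\ge0$ never overdraws the stock exactly when
$$\sum_t(a_t+\hat a_t\eta_t)x_t\le b.$$
This is one row with infinitely many uncertain coefficients.

The nominal model has a single state, the inventory. Two further states give the protection $\Phi$ if conic constraints are allowed. With $w_t=\hat a_tx_t$, take $\tau=\rho_0+\Omega\sigma_0$ and
$$\sigma_{t-1}\ge\sqrt{\sigma_t^2+v_t^2},\qquad\rho_{t-1}=\rho_t+w_t-v_t,\qquad\rho_t\ge0,\qquad0\le v_t\le w_t.$$

No linear recursion of bounded size can replace this one at a bounded loss. Fix any safe such recursion and any $\kappa\ge1$. Theorem 4.5 gives a finitely supported $w$ with $\beta(w)>\kappa V(w)$. Put $x_t=w_t/\hat a_t$ and $b=\sum_ta_tx_t+\kappa V(w)$. This plan would meet the chance constraint on total consumption even if all deviations were $\kappa$ times larger, yet the recursion rejects it. System (9) accepts every plan with such a margin once $\kappa>2C_0$.

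## 7 Conclusions

The loss of a uniform probability guarantee in infinite dimensions is not peculiar to the budget of uncertainty. Any fixed exchangeable linear model whose finite instances are all safe has unbounded conservatism. So does any safe linear recursion of bounded size. To restore a constant factor, these models must grow at the rates $\log\log n$ and $\log^*n$, under the arity and size restrictions stated above.

These results concern the worst case over all deviation vectors, and a particular application may need less. The leading constant in the number of states, which lies between $1/4$ and $4$, is not determined here.

## References

[1] S. F. Bellenot. Tsirelson superspaces and $\ell_p$. *Journal of Functional Analysis* 69 (1986), 207–228.

[2] A. Ben-Tal and A. Nemirovski. Robust solutions of linear programming problems contaminated with uncertain data. *Mathematical Programming* 88 (2000), 411–424.

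[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research* 26 (2001), 193–205.

[4] D. Bertsimas, D. den Hertog and J. Pauphilet. Probabilistic guarantees in robust optimization. *SIAM Journal on Optimization* 31 (2021), 2893–2920.

[5] D. Bertsimas, D. Pachamanova and M. Sim. Robust linear optimization under general norms. *Operations Research Letters* 32 (2004), 510–516.

[6] D. Bertsimas and M. Sim. The price of robustness. *Operations Research* 52 (2004), 35–53.

[7] A. Ghate. Robust optimization in countably infinite linear programs. *Optimization Letters* 10 (2016), 847–863.

[8] A. Ghosh, P. Hofman and S. Lasota. Orbit-finite linear programming. arXiv:2302.00802.

[9] E. N. Gilbert and E. F. Moore. Variable-length binary encodings. *Bell System Technical Journal* 38 (1959), 933–967.

[10] V. Kaibel and K. Pashkovich. Constructing extended formulations from reflection relations. *Proceedings of IPCO*, 2011.

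[11] E. Levin and V. Chandrasekaran. Dimension-free descriptions of convex sets. arXiv:2307.04230.

[12] S. J. Montgomery-Smith. The distribution of Rademacher sums. *Proceedings of the American Mathematical Society* 109 (1990), 517–522.

[13] A. L. Soyster. Convex programming with set-inclusive constraints and applications to inexact linear programming. *Operations Research* 21 (1973), 1154–1157.

[14] J. P. Vielma, I. Dunning, J. Huchette and M. Lubin. Extended formulations in mixed integer conic quadratic programming. *Mathematical Programming Computation* 9 (2017), 369–418.

[15] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43 (1991), 441–466.
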